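# On the Worst-Case Performance of Seeded Graph Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seeded graph matching aligns two networks with the help of a few node pairs that are known to correspond. Its guarantees usually assume a random graph model. We determine what seeds are worth when the networks are arbitrary and a map is judged by the number of edges it preserves.

Suppose a hidden bijection between two $n$-node graphs preserves $nd/2$ edges, and about $c\,(n/d)\ln n$ of its pairs are revealed at random, for a constant $c>0$. We give a polynomial-time algorithm whose output, with high probability, preserves at least $\rho(c)-o(1)$ times as many edges, where $\rho(c)\in(0,1)$ solves $\rho-1-\ln\rho=1/c$. If planted clique is hard at every constant edge density, then no polynomial-time algorithm guarantees a larger ratio, for any $c$.

Under the randomized Gap Exponential Time Hypothesis, we also show that near-optimal overlap requires order $(n/d)\log n$ seeds on some nearly isomorphic graphs of polynomial degree, even if the algorithm chooses its seeds. Under the same hypothesis, the $n^{O(\log n)}$ running time of the Arora–Frieze–Kaplan scheme for dense graphs is optimal up to the constant in the exponent.

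**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]: Probabilistic algorithms; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

Two networks over the same population can often be aligned from their structure and a small number of known identities, called seeds. Narayanan and Shmatikov [19] de-anonymized a large social network in this way. Anyone who publishes or merges network data therefore needs to know how many seeds make alignment feasible.

Yartseva and Grossglauser [22] answered this question for one algorithm and one model. In their percolation graph matching (PGM) algorithm, matched pairs give marks to neighboring pairs, and a pair is matched once it holds $r$ marks. For sufficiently sparse correlated Erdős–Rényi graphs and fixed $r\ge4$, they proved a phase transition at $\Theta(n/d^{r/(r-1)})$ seeds, where $d$ is the average degree of the common subgraph. They also saw PGM fail on a geometric graph, conjectured that compactness of the network matters, and left the limits of the method open.

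Real networks come with no model. We therefore ask how many seeds are needed when the graphs are arbitrary and any efficient algorithm is allowed. The nodes of an arbitrary graph may be indistinguishable, so we measure a map by its *overlap*, the number of edges it preserves. We compare this with the overlap of the hidden map.

Our main contribution is an exact answer. Suppose a node has on average $c\ln n$ seeds among its neighbors in the common subgraph. Then, on every pair of graphs, a polynomial-time algorithm attains the ratio $\rho(c)-o(1)$, where

$$\rho-1-\ln\rho=\frac1c,\qquad 0<\rho<1. \tag{1}$$

Under the planted clique hypothesis, this is optimal for every fixed $c>0$. The algorithm uses the seeds only through the marks that they hand out in PGM. In the worst case, then, these marks carry everything that an efficient algorithm can use, and further percolation gains nothing.

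The instances that make (1) tight pair a sparse graph with a dense one. Our second contribution shows that the scale $(n/d)\log n$ does not come from this imbalance. Under the Gap Exponential Time Hypothesis (Gap-ETH), near-optimal overlap needs this many seeds even on graphs that share 99% of their edges, at every polynomial degree. The proof also determines the time needed without seeds.

Section 2 reviews earlier work and states the two hypotheses. Section 3 describes the algorithm, and Section 4 gives the model and two basic lemmas. Section 5 states, proves and interprets the theorems. Section 6 concludes, and the appendix contains two deferred proofs.

## 2. RELATED WORK

Following [22] and the independent work of Korula and Lattanzi [13], the number of seeds needed on random graphs was greatly reduced [12, 18]. With high enough correlation, none are needed [17]. Recent work treats block models [8] and geometric graphs [11]. All these guarantees depend on the distribution of the graphs.

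For arbitrary graphs, maximizing overlap is a case of the maximum quadratic assignment problem. That problem has an $O(\sqrt n)$-approximation, and it has no $2^{\log^{1-\delta}n}$-approximation unless NP has randomized quasipolynomial algorithms [15]. Arora, Frieze and Kaplan [3] obtain additive error $\delta n^2$ in time $n^{O(\log n/\delta^2)}$. They guess the images of a sample, linearize the objective, and round a fractional assignment. We follow this plan. Our rounding, which merges matchings after cutting their alternating cycles, adapts theirs and that of [4].

The closest work on revealed solutions concerns Boolean constraint problems with advice, by Ghoshal, Makarychev and Makarychev [9] and by Cohen-Addad et al. [5]. They obtain near-optimal cuts at large degree. The idea of a penalized linear objective is from [9], where the penalty is the two-sided error of an unbiased estimate. Over the $n^2$ variables of an assignment, such errors can far exceed the objective. We use a biased estimate and a one-sided penalty, and the right bias yields (1). We know of no earlier tight trade-off between seeds and overlap for arbitrary graphs.

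Our lower bounds also borrow ideas. Hiding one planted clique among many planted blocks appears in [14], and enumerating advice under an exponential-time hypothesis appears in [9]. Grouping $\sqrt N$ variables is the birthday repetition of [1]. Parity gadgets over a robustly asymmetric random graph were used in [20].

We use the following two hypotheses.

**HYPOTHESIS 1 (PLANTED CLIQUE).** *For every constant $\nu\in(0,1)$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(N,\nu)$ from $G(N,\nu)$ with a clique planted on $\lfloor N^{1/3}\rfloor$ random nodes.*

For $\nu\le1/2$ this is a special case of the assumption of Hajek, Wu and Xu [10, Hypothesis 1]. The case of larger $\nu$ follows by adding random edges.

**HYPOTHESIS 2 (GAP-ETH, MAX-CUT FORM).** *There are constants $\Delta$ and $\beta>0$ such that no randomized algorithm running in time $2^{\beta N}$ estimates the maximum cut of every $N$-node graph of maximum degree at most $\Delta$ to within $\beta N$, with probability at least $2/3$.*

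This follows from randomized Gap-ETH [6, 16] through the standard linear-size reductions to bounded-degree Max-Cut [21, 2].

## 3. MATCHING ALGORITHM

The input consists of:

- two simple $n$-node graphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$, with adjacency matrices $A_1$ and $A_2$;
- the pairs $(x,\pi(x))$ of a hidden bijection $\pi:V_1\to V_2$, for $x$ in a seed set $S$ sampled at a known rate $\varepsilon$;
- a parameter $c>0$.

For a bijection $\sigma$, let $\mathrm{ov}(\sigma)$ be the number of edges of $G_1$ that it sends to edges of $G_2$. For a matrix $X$ indexed by $V_1\times V_2$, put

$$F(X)=\sum_{i,j}X_{ij}\,(A_1XA_2)_{ij}.$$

We identify a matching between $V_1$ and $V_2$ with its 0–1 matrix, so that $F(\sigma)=2\,\mathrm{ov}(\sigma)$.

Let $\rho=\rho(c)$, $\theta=\ln(1/\rho)$ and $\lambda=e^\theta-1$. The algorithm has four steps.

1. **Marks.** As in PGM, let $M_{ij}$ be the number of seeds $x$ with $ix\in E_1$ and $j\pi(x)\in E_2$.
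2. **Scores.** Set
$$L_{ij}=\frac{\theta M_{ij}-\ln n}{\varepsilon\lambda}.$$
3. **Linear program.** Over doubly stochastic matrices $X$, maximize
$$\Phi(X)=\sum_{i,j}X_{ij}L_{ij}-\sum_{i,j}\bigl(L_{ij}-(A_1XA_2)_{ij}\bigr)^+ .$$
4. **Rounding.** Convert the maximizer to a bijection as in Section 3.1.

The score $L_{ij}$ is a cautious estimate of the marks that $(i,j)$ would receive if every node were a seed. Choosing pairs of high score is not enough: scores measure agreement with $\pi$, whereas overlap measures agreement among the chosen pairs. The penalty makes $X$ itself supply the predicted marks.

Step 3 becomes a linear program after adding one variable per positive part. Computing the scores to precision $n^{-3}$ changes $\Phi$ by $O(1/n)$, which we ignore.

### 3.1 Rounding

To *merge* two partial matchings $P$ and $Q$, view their pairs as the links of a bipartite multigraph on $V_1\cup V_2$. Its components are alternating paths and cycles. Delete each link independently with probability $\gamma$. In each remaining component, toss a fair coin to keep either its $P$-links or its $Q$-links. The result is a matching.

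Use Birkhoff's decomposition to sample a perfect matching $R_0$ with mean $X$. Let $R_{h+1}$ be the merge of two independent copies of $R_h$. We take

$$\gamma=(\ln n)^{-1/2},\qquad h=\lceil\log_2\ln n\rceil.$$

Sample $n^3$ independent copies of $R_h$, extend each to a bijection, and return one with the largest overlap. This takes polynomial time.

## 4. MODEL

An *instance* is an arbitrary triple $(G_1,G_2,\pi)$. The map $\pi$ need not maximize overlap. The edges it preserves form the *common subgraph*, of average degree $d=2\,\mathrm{ov}(\pi)/n$.

After the instance is fixed, each node of $V_1$ joins $S$ independently with probability $\varepsilon$. With $a_0=\varepsilon n$, we say that the *load* is at least $c$ if

$$a_0\ge c\,\frac nd\ln n,\qquad\text{that is,}\qquad \varepsilon d\ge c\ln n .$$

We also consider *chosen seeds*. Here the algorithm may query $\pi$ at $a_0$ nodes of $V_1$, adaptively, and the load is defined from $a_0$ in the same way.

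An algorithm *achieves ratio $\tau$ at load $c$* if, for all large $n$ and whenever the load is at least $c$, its output satisfies $\mathrm{ov}(\sigma)\ge\tau\,\mathrm{ov}(\pi)$ with probability at least $1/2$. We write w.h.p. for probability $1-o(1)$.

### 4.1 Properties of the Scores and the Rounding

**LEMMA 1.** *Every doubly stochastic $X$ satisfies $F(X)\ge\Phi(X)$. If the load is at least a fixed $c>0$, then $\Phi(\pi)\ge(\rho(c)-o(1))\,nd$ w.h.p., uniformly over instances.*

PROOF. Since $0\le X_{ij}\le1$,

$$\sum_{i,j}X_{ij}L_{ij}-F(X)=\sum_{i,j}X_{ij}\bigl(L_{ij}-(A_1XA_2)_{ij}\bigr)\le\sum_{i,j}\bigl(L_{ij}-(A_1XA_2)_{ij}\bigr)^+ .$$

This is the first claim.

Next we bound the penalty at $\pi$. Let $M^*=A_1\pi A_2$, so that $M_{ij}$ has law $\mathrm{Bi}(M^*_{ij},\varepsilon)$. Put

$$Y_{ij}=\varepsilon\lambda(L_{ij}-M^*_{ij})=\theta M_{ij}-\ln n-\varepsilon\lambda M^*_{ij}.$$

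Then

$$\mathbb E\,Y_{ij}^+\le\mathbb E\,e^{Y_{ij}}=\frac1n(1+\varepsilon\lambda)^{M^*_{ij}}e^{-\varepsilon\lambda M^*_{ij}}\le\frac1n .$$

The expected penalty is thus at most $n/(\varepsilon\lambda)\le nd/(c\lambda\ln n)$. By Markov's inequality, the penalty is $o(nd)$ w.h.p.

For the linear term, let $d_x$ be the degree of $x$ in the common subgraph. Then $\sum_iM_{i,\pi(i)}=\sum_{x\in S}d_x$. This sum has mean $\varepsilon nd$ and variance at most $\varepsilon\sum_xd_x^2\le\varepsilon n^2d$. The variance divided by the squared mean is at most $1/(\varepsilon d)\le1/(c\ln n)$. Hence, w.h.p.,

$$\sum_iL_{i,\pi(i)}=\frac{(1+o(1))\,\theta\varepsilon nd-n\ln n}{\varepsilon\lambda}\ge\frac{\theta-1/c-o(1)}{\lambda}\,nd .$$

By (1), $\theta-1/c=1-\rho=\rho\lambda$. ∎

**LEMMA 2.** *For every doubly stochastic $X$, the rounding returns w.h.p. a bijection $\sigma$ with*

$$F(\sigma)\ge(1-o(1))F(X)-O(n\sqrt{\ln n}).$$

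PROOF. Let $R$ be the merge of fixed matchings $P$ and $Q$. Then $\mathbb E R=(1-\gamma)(P+Q)/2$.

For distinct links $e$ and $f$, let $s_{ef}$ be the probability that both survive the deletions and lie in the same remaining component. Different components use independent coins, so both links are kept with probability at least $((1-\gamma)^2-s_{ef})/4$. Walking from $e$ in the two directions gives

$$\sum_{f\ne e}s_{ef}\le2\sum_{t\ge1}(1-\gamma)^t\le2/\gamma .$$

There are at most $2n$ links. The value $F(P+Q)$ is a sum of 0–1 weights over ordered pairs of links, and a link paired with itself has weight zero. Therefore

$$\mathbb E F(R)\ge\tfrac14(1-\gamma)^2F(P+Q)-n/\gamma .$$

Let $f_h=\mathbb E F(R_h)$. We have $\mathbb E R_h=(1-\gamma)^hX$. For independent copies $P,Q$ of $R_h$, it follows that $\mathbb E F(P+Q)=2f_h+2(1-\gamma)^{2h}F(X)$. Thus

$$f_{h+1}\ge\tfrac12(1-\gamma)^2\bigl(f_h+(1-\gamma)^{2h}F(X)\bigr)-n/\gamma .$$

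Induction from $f_0\ge0$ gives

$$f_h\ge(1-\gamma)^{2h}(1-2^{-h})F(X)-2n/\gamma .$$

For our $\gamma$ and $h$, this is the claimed bound in expectation.

Since $0\le F(R_h)\le n^2$, each sample has value at least $f_h-1$ with probability at least $1/(n^2+1)$. So w.h.p. one of the $n^3$ samples does. Extending a matching cannot decrease $F$. ∎

## 5. WORST-CASE PERFORMANCE

### 5.1 Main Theorems

Write $I(\nu)=\nu-1-\ln\nu$. This function decreases from $\infty$ to $0$ on $(0,1]$, and $I(\rho(c))=1/c$.

**THEOREM 1 (ACHIEVABILITY).** *Fix $c>0$. The algorithm of Section 3 runs in polynomial time. On every instance, with random seeds at load at least $c$, it returns w.h.p. a bijection $\sigma$ with*

$$\mathrm{ov}(\sigma)\ge(\rho(c)-o(1))\,\mathrm{ov}(\pi).$$

*The error terms are uniform over instances.*

**THEOREM 2 (OPTIMALITY).** *Assume Hypothesis 1 and fix $c>0$. Suppose a randomized polynomial-time algorithm achieves a constant ratio $\tau$ at load $c$.*

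*(a) With random seeds, $\tau\le\rho(c)$.*

*(b) With chosen seeds, $\tau\le\nu+(1-\nu)\,c\,I(\nu)$ for every $\nu\in(0,1)$.*

*(c) With random seeds, if the guarantee is required only when $n^\alpha/2\le d\le2n^\alpha$ for a fixed $\alpha\in(0,1)$, then $\tau\le\rho(c/(1-\alpha))$.*

Theorems 1 and 2(a) together identify the optimal ratio at every load. We next turn to graphs that are almost the same.

**THEOREM 3 (NEARLY ISOMORPHIC GRAPHS).** *Assume Hypothesis 2, and fix $\alpha\in(0,1]$ and $\eta>0$. There are constants $c_0,\delta_0>0$ and a family of instances with the following properties.*

- *The degree is $d=n^{\alpha+o(1)}$, and $d=\Theta(n)$ if $\alpha=1$.*
- *The map $\pi$ maximizes overlap and preserves at least a fraction $1-\eta$ of the edges of each graph.*
- *No randomized algorithm achieves ratio $1-\delta_0$ on the family with at most $c_0(n/d)\ln n$ chosen seeds and in time $\exp(c_0(n/d)\ln^2n)$, even if it is told $d$.*

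The last time bound exceeds every polynomial.

**COROLLARY 1 (NO SEEDS).** *Fix $\delta>0$. Given two graphs and a number $d>0$ such that the maximum overlap is at least $nd/2$, one can find w.h.p. a bijection within a factor $1-\delta$ of the maximum in time $\exp(O((n/d)\ln^2n))$. Under Hypothesis 2, for each $\alpha\in(0,1]$ and small enough $\delta$, this exponent is optimal up to a constant factor at $d=n^{\alpha+o(1)}$. In particular, additive error $\delta n^2$ requires time $n^{\Omega(\log n)}$ for some constant $\delta>0$.*

### 5.2 Proof Sketch

Consider a correct pair that expects $c\ln n$ marks, and a wrong pair that expects only a fraction $\nu$ of that number. In the Poisson limit, the wrong pair collects $c\ln n$ marks with probability about $n^{-cI(\nu)}$.

A node has $n$ possible partners. If $\nu<\rho(c)$, it typically has no such impostor, and the penalty in $\Phi$ absorbs the exceptions. If $\nu>\rho(c)$, it can have polynomially many. For Theorem 2 we hide a planted clique instance among these impostors, where the seeds say nothing about it.

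For Theorem 3, we encode $\Theta(\log n)$ variables of a Max-Cut instance in the way each of several small cubes is matched. The graphs then hold $\Theta((n/d)\log^2n)$ hard bits, while a seed reveals only $O(\log n)$ bits.

### 5.3 Proof of Theorem 1

Let $X$ maximize $\Phi$. By Lemma 1, w.h.p.

$$F(X)\ge\Phi(X)\ge\Phi(\pi)\ge(\rho(c)-o(1))\,nd .$$

Since $\varepsilon\le1$, we have $d\ge c\ln n$, so the additive loss in Lemma 2 is $o(nd)$. Finally, $F(\sigma)=2\,\mathrm{ov}(\sigma)$ and $nd=2\,\mathrm{ov}(\pi)$. ∎

### 5.4 Proof of Theorem 2

Fix a rational $\nu\in(0,1)$ and a positive $c_1<1/I(\nu)$. The Bernoulli relative entropy satisfies $\mathrm{KL}(p\|\nu p)/p\to I(\nu)$ as $p\to0$. We can therefore fix a rational $p\in(0,1)$ and $\delta>0$ such that, with $q=\nu p$,

$$c_1\,\mathrm{KL}(p\|q)/p\le1-2\delta . \tag{2}$$

Let $J$ be a large integer constant. For $N\to\infty$, set

$$n=N^J,\qquad z=\Bigl\lfloor\frac{c_1\ln n}{p}\Bigr\rfloor,\qquad k=\lfloor N^{1/3}\rfloor+z,\qquad \ell=\Bigl\lfloor\frac{n-n/\ln n}{k}\Bigr\rfloor .$$

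We define a random instance as follows.

- The graph $G_1$ consists of disjoint $k$-cliques $K_1,\dots,K_\ell$ and a set $K_0$ of isolated nodes. Note that $|K_0|\ge n/\ln n$.
- The map $\pi$ is uniformly random. We write $W_b=\pi(K_b)$.
- The edges of $G_2$ are independent. They have probability $p$ inside each $W_b$ with $b\ge1$, and probability $q$ elsewhere.

W.h.p., $\mathrm{ov}(\pi)=(1+o(1))\ell pk^2/2$ and $d=(1+o(1))pk$.

Call a block $b\ge1$ *heavy* if the algorithm queries more than $z$ nodes of $K_b$. Let $H$ be the number of heavy blocks.

**LEMMA 3.** *Assume Hypothesis 1, and let $J$ be large enough in terms of $\nu,c_1,p,\delta$. For every randomized polynomial-time algorithm with at most $n/\ln^2n$ chosen seeds, w.h.p.*

$$\frac{\mathrm{ov}(\sigma)}{\mathrm{ov}(\pi)}\le\nu+(1-\nu)\frac H\ell+o(1).$$

The proof is in the appendix. We now deduce the three parts.

**(a)** Suppose $\tau>\rho(c)$. Choose $\nu$ with $\rho(c)<\nu<\min(\tau,1)$, and then choose $c<c'<c_1<1/I(\nu)$. Take $\varepsilon=c'\ln n/(pk)$. The load is at least $c$ w.h.p., so the algorithm attains ratio $\tau$ with probability at least $1/2-o(1)$.

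Random seeds can be obtained by queries, and w.h.p. there are fewer than $n/\ln^2n$ of them. The number in a block is binomial with mean $c'\ln n/p$, so it exceeds $z$ with probability $o(1)$. Hence $H=o(\ell)$ w.h.p. Lemma 3 then bounds the ratio by $\nu+o(1)<\tau$, a contradiction.

**(b)** Take any $c'>c$, and allow $a_0=\lfloor c'n\ln n/(pk)\rfloor$ queries. The load is at least $c$ w.h.p., and

$$H\le a_0/(z+1)\le(c'/c_1+o(1))\,\ell .$$

Lemma 3 gives $\tau\le\nu+(1-\nu)c'/c_1$. Let $c'\downarrow c$ and $c_1\uparrow1/I(\nu)$. Continuity extends the bound to irrational $\nu$.

**(c)** Suppose $\tau>\rho(c/(1-\alpha))$. Take the instance and the rate $\varepsilon$ used in (a) for load $c/(1-\alpha)$, with $J>1/\alpha$. Replace each node by

$$t=\bigl\lceil(n^\alpha/(pk))^{1/(1-\alpha)}\bigr\rceil$$

copies, and each edge by a complete bipartite graph. Extend $\pi$ copy by copy. The new instance has $n'=nt\le n^{1/(1-\alpha)}$ nodes. Its common degree is $d'=td=(1+o(1))(n')^\alpha$ w.h.p.

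Define $\varepsilon'$ by $1-(1-\varepsilon')^t=\varepsilon$. For each original seed, reveal a set of its copies sampled at rate $\varepsilon'$ and conditioned to be nonempty. This produces independent seeds at rate $\varepsilon'$. Since $\varepsilon't\ge\varepsilon$, w.h.p.

$$\varepsilon'd'\ge\varepsilon d\ge\frac{c\ln n}{1-\alpha}\ge c\ln n' .$$

Run the algorithm to get $\sigma'$, and let $X_{ij}$ be the fraction of the copies of $i$ that it sends to copies of $j$. Then $X$ is doubly stochastic and $2\,\mathrm{ov}(\sigma')=t^2F(X)$. By Lemma 2, rounding $X$ attains ratio $\tau-o(1)$ on the original instance with probability at least $1/2-o(1)$. This contradicts Lemma 3, as in (a). ∎

### 5.5 Proofs of Theorem 3 and Corollary 1

Let $\Gamma$ be a Max-Cut instance with $N$ vertices and maximum degree at most $\Delta$. Put $k=\lceil\sqrt N\rceil$ if $\alpha=1$, and $k=\lceil\frac{\alpha}{1-\alpha}\log_2N\rceil$ otherwise. For a large integer constant $C=C(\alpha,\eta,\Delta)$, set

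$$D=Ck,\qquad m=\lceil N/k\rceil+2D,\qquad B=2^k,\qquad n=mB .$$

For large $N$ we have $mk=\Theta(N)$, $\ln n=\Theta(k)$, and $512\ln m\le D\le m/2$.

**Grouping.** We divide the vertices of $\Gamma$ into $m$ groups of size at most $k$, with no edge inside a group and at most one edge between any two groups. Place the vertices one at a time. When placing $i$, avoid:

- the groups that contain a vertex within distance two of $i$ (at most $\Delta^2$);
- the groups already joined to the group of a placed neighbor of $i$ (at most $\Delta^2k$);
- the full groups (at most $N/k$).

Some group is always available. By the first rule, the placed neighbors of $i$ lie in distinct groups, so the required property is maintained. Give the vertices of each group distinct coordinates in $\{1,\dots,k\}$.

**A rigid frame.** For a graph $R$ on the groups and permutations $P,Q$ of the groups, let $\mathrm{viol}(P,Q)$ count the ordered pairs $(u,v)$ that are adjacent in $R$ while $Pu$ and $Qv$ are not.

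**LEMMA 4.** *Let $512\ln m\le D\le m/2$ and $R\sim G(m,D/m)$. W.h.p., all permutations $P,Q$ satisfy*

$$\mathrm{viol}(P,Q)\ge\frac D{32}\,\bigl|\{u:Pu\ne u\}\bigr| .$$

The proof is in the appendix. Sample $R$. W.h.p. it has this property and has $(1+o(1))mD/2$ edges. We assume both below.

**The graphs.** Both graphs have the nodes $(u,x)$, where $u$ is a group and $x\in\{\pm1\}^k$. The $B$ nodes with a given $u$ form a *cube*, which contains no edges. Between the cubes of $u\ne v$ we place edges as follows.

- Suppose an edge $ij$ of $\Gamma$ joins $i\in u$ to $j\in v$. Then $(u,x)$ and $(v,y)$ are adjacent in $G_1$ when $x_i=y_j$, and adjacent in $G_2$ when $x_i\ne y_j$.
- Otherwise, in both graphs, the two cubes are completely joined if $uv\in R$ and have no edges between them if not.

Let $e_0$ be the number of completely joined pairs of cubes. Since $|E(\Gamma)|\le\Delta mk/2$, we have $mD/4\le e_0\le mD$. Each graph has $B^2(e_0+|E(\Gamma)|/2)$ edges. We claim that

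$$\max_\sigma\mathrm{ov}(\sigma)=B^2\bigl(e_0+\tfrac12\,\mathrm{maxcut}(\Gamma)\bigr). \tag{3}$$

**Maps that preserve the cubes.** Let $\sigma$ act on the cube of each $u$ by a bijection $\sigma_u$. For $i\in u$, put $\mu_i=\mathbb E_x[x_i\,\sigma_u(x)_i]\in[-1,1]$, with $x$ uniform. Both $x$ and $\sigma_u(x)$ are uniform, so an edge $ij$ of $\Gamma$ contributes

$$\frac{B^2}4\,\mathbb E_{x,y}\bigl[(1+x_iy_j)(1-\sigma_u(x)_i\,\sigma_v(y)_j)\bigr]=\frac{B^2}4(1-\mu_i\mu_j)$$

to the overlap. The sum of these terms is multilinear in $\mu$, so it is maximized at a sign vector. Every sign vector is realized by flipping coordinates. This proves (3) for maps that preserve the cubes.

**Other maps.** Given $\sigma$, let $T$ be the set of nodes that it moves out of their cubes. Choose a cube-preserving bijection $\sigma'$ that agrees with $\sigma$ outside $T$. Let $\hat R$ be the graph that completely joins two cubes exactly when their groups are adjacent in $R$. Write $\mathrm{ov}_0$ for overlap between two copies of $\hat R$. Then $\mathrm{ov}_0(\sigma')=|E(\hat R)|$.

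Let $X_{uv}$ be the fraction of cube $u$ that $\sigma$ sends into cube $v$. This matrix is doubly stochastic. Take independent random permutations $P,Q$, each with mean $X$. The expected number of points moved by $P$ is $|T|/B$, so Lemma 4 gives

$$\mathrm{ov}_0(\sigma')-\mathrm{ov}_0(\sigma)=\frac{B^2}2\,\mathbb E\,\mathrm{viol}(P,Q)\ge\frac{BD|T|}{64}.$$

At any node, each of $G_1$ and $G_2$ differs from $\hat R$ in at most $\Delta kB$ incident pairs. Only pairs meeting $T$ contribute differently under $\sigma$ and $\sigma'$. Accounting for two graphs and two maps,

$$\mathrm{ov}(\sigma')-\mathrm{ov}(\sigma)\ge B|T|\,(D/64-4\Delta k).$$

This is nonnegative when $C\ge256\Delta$, which proves (3).

**The reduction.** Let $\pi$ attain the maximum in (3). It preserves at least a fraction $1-|E(\Gamma)|/(2e_0)\ge1-\Delta/C\ge1-\eta$ of the edges of each graph. Also $d=\Theta(DB)$. This gives the stated degrees, together with

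$$(n/d)\ln^2n=\Theta(mk)=\Theta(N).$$

Suppose the algorithm excluded by Theorem 3 exists. Sample its random bits. Run it with every possible value of $d$ allowed by (3) and every possible sequence of answers to its queries, enforcing its query and time bounds. The total time is $n^{O(1)}\exp(O(c_0N))$, and $n^{O(1)}=2^{o(N)}$.

One of these runs receives the true value of $d$ and the true answers. So, with probability at least $1/2$, the best output $\sigma$ has ratio at least $1-\delta_0$. By (3), the number $2(\mathrm{ov}(\sigma)/B^2-e_0)$ never exceeds $\mathrm{maxcut}(\Gamma)$. On success it is at least $\mathrm{maxcut}(\Gamma)-O(\delta_0N)$.

Two repetitions raise the success probability to $3/4-o(1)$. The implied constants do not depend on $c_0$ or $\delta_0$. Taking both small contradicts Hypothesis 2. ∎

PROOF OF COROLLARY 1. Choose $c$ with $\rho(c)>1-\delta$, and put $\varepsilon=c\ln n/d$. If $\varepsilon>1$, trying all $n!$ bijections meets the time bound. Otherwise sample $S$, whose size is at most $2\varepsilon n$ w.h.p. Run the algorithm of Section 3 on every injection $S\to V_2$ and keep the best output. One injection agrees with an optimal map, so Theorem 1 applies. The lower bounds are Theorem 3 with no seeds, using $\alpha=1$ for the last statement. ∎

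### 5.6 Interpretation of Results

The table gives some values of the optimal ratio.

| load $c$ | 1 | 5.18 | 10 | 100 |
|---|---|---|---|---|
| ratio $\rho(c)$ | 0.16 | 0.50 | 0.62 | 0.87 |

For small $c$ we have $\rho(c)\sim e^{-1-1/c}$, and for large $c$ we have $1-\rho(c)\sim\sqrt{2/c}$. Under Hypothesis 1, the worst-case guarantee thus rises continuously from 0 to 1 on the scale $(n/d)\log n$. The jump found in [22] occurs much earlier, when a typical node has no seed neighbor at all. Both its position and its abruptness depend on the random model.

Yartseva and Grossglauser also asked about choosing good seeds. As $\delta\to0$, random seeds give ratio $1-\delta$ at load $(2+o(1))/\delta^2$. Taking $\nu=1-3\delta/2$ in Theorem 2(b) shows that chosen seeds need load at least $(8/27-o(1))/\delta^2$. Under Hypothesis 1, adaptive choice therefore saves at most a factor $27/4+o(1)$ in the worst case.

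Sparse graphs need fewer seeds. If both graphs have maximum degree at most $d_{\max}$, then at most $nd_{\max}^2$ pairs have $M^*_{ij}>0$, and the others incur no penalty. The proof of Theorem 1 then works with $2\ln d_{\max}$ in place of $\ln n$ in the load, the scores and the rounding. Its error terms vanish as $d_{\max}\to\infty$.

Finally, our guarantees concern overlap. They identify most nodes whenever every map with ratio close to $\rho(c)$ or higher agrees with $\pi$ on most nodes. Some such condition is unavoidable, as a union of cliques shows.

## 6. CONCLUSION

We gave a seeded matching algorithm with an overlap guarantee for every pair of graphs. Under the planted clique hypothesis, this guarantee is optimal at every constant load. Under Gap-ETH, the same order of seeds is needed for near-optimal overlap on nearly isomorphic graphs of polynomial degree.

The exact curve is a worst case over all instances. It remains open to find the exact curve for chosen seeds, for a prescribed degree $n^\alpha$, and for a prescribed similarity between the two graphs.

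## APPENDIX

### Proof of Lemma 3

**Step 1: large overlap locates blocks.** By Hoeffding's inequality, a fixed $k$-set of $G_2$ exceeds its expected number of edges by $k^{7/4}$ with probability at most $e^{-4k^{3/2}}$. There are at most $n^k$ such sets, and $\sqrt k\gg\ln n$. So w.h.p. every $k$-set $T$ spans at most

$$\frac{qk^2}2+\frac{p-q}2\sum_{b\ge1}|T\cap W_b|^2+k^{7/4}$$

edges. Let $\mu_b=\max_{a\ge1}|\sigma(K_a)\cap W_b|/k$. Then $\sum_{a\ge1}|\sigma(K_a)\cap W_b|^2\le\mu_bk^2$. Summing over the sets $T=\sigma(K_a)$ gives, w.h.p.,

$$\frac{\mathrm{ov}(\sigma)}{\mathrm{ov}(\pi)}\le\nu+\frac{1-\nu}{\ell}\sum_{b\ge1}\mu_b+o(1).$$

Heavy blocks contribute at most $H$ to the sum. By Markov's inequality, it suffices to prove that, for every fixed $\eta>0$ and a uniformly random $b$,

$$\mathbb P\{b\text{ is not heavy and }\mu_b\ge\eta\}\to0 . \tag{4}$$

**Step 2: preparing the answers.** Given $G_2$ and the sets $W_a$, the restrictions $\pi:K_a\to W_a$ are independent uniform bijections. We may therefore choose in advance a random ordered list $Z$ of $z$ nodes of $W_b$, and a random ordered list $Z_0$ of $\lfloor n/\ln^2n\rfloor$ nodes of $W_0$. We answer successive new queries to $K_b$ and $K_0$ from these lists, and abort if $b$ becomes heavy. Queries to other blocks are answered from $\pi$. Up to the abort, the run has the correct distribution.

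Let $K^*=W_b\setminus Z$, which has $\lfloor N^{1/3}\rfloor$ nodes. Let $\mathcal E$ be the event that the run does not abort and some $\sigma(K_a)$ with $a\ge1$ contains at least $\eta k/2$ nodes of $K^*$. Since $z=o(k)$, it suffices for (4) to show $\mathbb P(\mathcal E)\to0$.

**Step 3: inserting impostors.** The *signature* of a node outside $Z$ is its adjacency vector to $Z$. Nodes of $K^*$ have signature law $\mathcal P=\mathrm{Bern}(p)^z$, and nodes of $W_0$ have signature law $\mathcal Q=\mathrm{Bern}(q)^z$.

In $W_0\setminus Z_0$, choose at random $N-|K^*|$ disjoint sets, each of size $g=\lfloor n/(2N\ln n)\rfloor$. Pick one uniform node from each set, call it an *impostor*, and redraw its signature from $\mathcal P$. We show that this changes $\mathbb P(\mathcal E)$ by $o(1)$.

Let $\psi=d\mathcal P/d\mathcal Q$ and $\Lambda=n^{1-\delta}$. Under $\mathcal P$, the variable $\ln\psi$ is a sum of $z=O(\ln n)$ independent bounded terms. By (2), its mean is at most $(1-2\delta)\ln n$. Hoeffding's inequality gives

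$$\mathcal P\{\psi>\Lambda\}\le n^{-\delta'},$$

where $\delta'>0$ does not depend on $J$.

For the signatures $s_1,\dots,s_g$ of one set, the likelihood ratio of the new law to the old is $g^{-1}\sum_i\psi(s_i)$. Split $\psi$ into $\psi\mathbf 1_{\psi\le\Lambda}$ and $\psi\mathbf 1_{\psi>\Lambda}$. Under $\mathcal Q$, the first part has variance at most $\Lambda$, and the second has mean at most $n^{-\delta'}$. The total variation distance for one set is therefore

$$\frac12\,\mathbb E_{\mathcal Q}\Bigl|\frac1g\sum_i\psi(s_i)-1\Bigr|\le n^{-\delta'}+\frac12\sqrt{\Lambda/g}.$$

Summing over the sets gives at most

$$Nn^{-\delta'}+O\bigl(N^{3/2}n^{-\delta/2}\sqrt{\ln n}\bigr),$$

which is $o(1)$ for large $J$. The event $\mathcal E$ does not refer to the identities of the impostors, so we may work in the modified experiment.

**Step 4: embedding a planted clique.** Let $U$ consist of $K^*$ and the impostors, so $|U|=N$. Condition on $U$, $Z$, $Z_0$ and the restriction of $\pi$ to the blocks $K_a$ with $a\notin\{0,b\}$. Then:

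- the set $K^*$ is a uniform subset of $U$ of its size;
- every node of $U$ is joined to each node of $Z$ with probability $p$, and to every other node outside $U$ with probability $q$;
- inside $U$, edges have probability $p$ within $K^*$ and probability $q=\nu p$ otherwise.

Only the edges inside $U$ depend on $K^*$.

Given an $N$-node graph $\Gamma$, we sample $b$, the conditioning data, and all edges not inside $U$. We place $\Gamma$ on $U$ and retain each of its edges independently with probability $p$. We then run the algorithm as in Step 2, enforcing its time and query bounds. If $\Gamma$ is a planted clique instance of density $\nu$, this reproduces the modified experiment exactly, with $K^*$ as the clique.

Let $t=\lceil3\log_{1/\nu}N\rceil$. If the run produces a bijection, sample polynomially many $t$-subsets of each $\sigma(K_a)$, $a\ge1$. Accept if one of them lies in $U$ and is a clique of $\Gamma$, and reject in all other cases.

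On $\mathcal E$, a sample from the appropriate set lies in $K^*$ with probability at least $(\eta/4)^t=N^{-O(1)}$. With enough samples, the test accepts planted instances with probability at least $\mathbb P(\mathcal E)-o(1)$. It accepts $G(N,\nu)$ with probability at most $N^t\nu^{\binom t2}=o(1)$. Hypothesis 1 now gives $\mathbb P(\mathcal E)\to0$. ∎

### Proof of Lemma 4

Since $\mathrm{viol}(P,Q)=\mathrm{viol}(Q,P)$, it suffices to treat pairs in which $P$ moves $t\ge1$ points and $Q$ moves at most $t$. For each $t$ there are at most $m^{2t}$ such pairs.

Fix one. At least $t(m-3)$ ordered pairs $(u,v)$ satisfy $Pu\ne u$ and $v\notin\{u,Pu,Q^{-1}Pu\}$. For each of them, $\{u,v\}$ and $\{Pu,Qv\}$ are two distinct potential edges. A potential edge arises from at most four ordered pairs. We can therefore greedily select at least $t(m-3)/7$ ordered pairs, no two of which share a potential edge.

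The selected pairs are violations independently, each with probability $(D/m)(1-D/m)\ge D/(2m)$. For $m\ge24$, the expected number of violations among them is at least $tD/16$. By the Chernoff bound, there are fewer than $tD/32$ with probability at most $e^{-tD/128}\le m^{-4t}$. The total failure probability is at most $\sum_{t\ge1}m^{-2t}=o(1)$. ∎
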